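# Small semidefinite descriptions of hyperbolic quartics near the Lorentz cone

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hyperbolic quartics can certify the nonnegativity of polynomials that are not sums of squares. We show that for a large class of such quartics the search for a certificate is still a semidefinite program of polynomial size. Every hyperbolic quartic with a pointed cone can be written as $t^4-t^2|x|^2+tg_3(x)+g_4(x)$ with $x\in\mathbb R^n$. We prove that if the maxima of $|g_3|$ and $|g_4|$ on the unit sphere sum to at most $1/20$, then the hyperbolicity cone has an exact semidefinite description of size $O(n^2)$, and an $\varepsilon$-approximate one of size $O(n\log(1/\varepsilon))$. The threshold does not depend on $n$, and no sum-of-squares hypothesis is needed. The main step is a small semidefinite certificate that the gradient of an arbitrary quartic form is Lipschitz on the unit ball, with a dimension-free constant.**

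## I. EXTENDED ABSTRACT, WITH PROOFS

A standard way to prove that a polynomial is nonnegative is to write it as a sum of squares, which can be done by semidefinite optimization. Saunderson [1], [2] proposed an alternative based on hyperbolic optimization, using a construction of Kummer, Plaumann, and Vinzant [3]. The main theorem of [1] says that hyperbolic polynomials of degree four already give certificates that are not sums of squares.

This rules out one particular semidefinite formulation of the search for a hyperbolic certificate. There could be others. When can the search be rewritten as a semidefinite program of comparable size?

For quartics there is a natural place to look for hard examples. Adding a quartic form to the equation of a ball gives a convex body whenever the form is bounded by a small constant on the sphere. In high dimension, sums of squares of the same degree are generally unable to verify such a bound (see Blekherman [4]). One might therefore expect that no small semidefinite program can describe these bodies. We show that this expectation is wrong. Our main contributions are:

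- to construct, for every quartic form, a certificate of size $O(n^2)$ that its gradient is Lipschitz on the unit ball, with a constant at most $8/3$ times the true one (Theorem 1.4);
- to deduce that hyperbolic quartics whose lower coefficients obey an explicit dimension-free bound have exact semidefinite descriptions of size $O(n^2)$ (Theorem 1.1);
- to show that this class contains quartics for which the sum-of-squares method of [3] fails at every nonzero point of the cone (Proposition 1.8).

We do not settle the question for all hyperbolic quartics. In particular, every cone that we treat has a smooth boundary away from the origin.

### A. Hyperbolic quartics and semidefinite descriptions

A form $p$ is *hyperbolic with respect to* $e$ if $p(e)>0$ and $s\mapsto p(se-z)$ has only real roots for each real $z$. These roots are the *eigenvalues* of $z$. The *hyperbolicity cone* $\Lambda_+(p,e)$ consists of the points with nonnegative eigenvalues, and is convex [5]. The certificates of [1] are obtained from

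$$\phi_{p,e}(z)[u]=Dp(z)[e]\,Dp(z)[u]-p(z)\,D^2p(z)[e,u], \tag{1}$$

which is nonnegative in $z$ whenever $u\in\Lambda_+(p,e)$. Searching for such a certificate means searching for $u$ in an affine slice of this cone.

A cone has a *semidefinite description of size $r$* if it has the form

$$\{z:\ (z,X)\in\mathcal L\ \text{ for some } r\times r \text{ matrix } X\succeq0\}$$

for a linear subspace $\mathcal L$. Such a description of $\Lambda_+(p,e)$ turns the search into a semidefinite feasibility problem with one $r\times r$ matrix variable.

Several existence results are known. Netzer and Sanyal [6], building on Helton and Nie [7], proved that smooth hyperbolicity cones have semidefinite descriptions. Kummer and Netzer [8] proved that the cones of strictly hyperbolic polynomials are spectrahedral, and Netzer [9] proved the same for cubics in five variables. These results do not provide sizes polynomial in the number of variables. In the other direction, descriptions without auxiliary variables can require exponential size [10], and some hyperbolicity cones have no semidefinite description at all [11].

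Let $p$ be a hyperbolic quartic in $n+1$ variables whose cone contains no line. Scale it so that $p(e)=1$. Choose coordinates $(t,x)$ in which $e=(1,0)$ and the eigenvalues of $(0,x)$ sum to zero. The sum of their squares is a positive definite quadratic form in $x$, which we may take to be $2|x|^2$. Then

$$p(t,x)=t^4-t^2|x|^2+t\,g_3(x)+g_4(x), \tag{2}$$

where $g_3$ and $g_4$ are forms of degrees three and four. For a form $g$, write $\|g\|=\max_{|x|=1}|g(x)|$. The normalization of the eigenvalues forces $\|g_3\|<1$ and $\|g_4\|\le1/4$. The case $g_3=g_4=0$ gives the Lorentz cone.

**Theorem 1.1:** Let $p$ have the form (2) and be hyperbolic with respect to $e=(1,0)$. Suppose that

$$\|g_3\|+\|g_4\|\le \tfrac1{20}.$$

(a) The cone $\Lambda_+(p,e)$ has a semidefinite description of size $n^2/2+O(n\log 2n)$.

(b) For each $0<\varepsilon\le1/2$ there is a cone $C$, with a semidefinite description of size $O(n\log(1/\varepsilon))$, such that

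$$\Lambda_+(p,e)\subseteq C\subseteq\{(t,x):\ ((1+\varepsilon)t,x)\in\Lambda_+(p,e)\}.$$

The implied constants are absolute. The proof occupies Sections I-B to I-D.

### B. Conic certificates for pairs of points

Let $\Omega$ be the closed unit ball of $\mathbb R^n$. We call a function on $\Omega\times\Omega$ a *kernel*. Fix two vector-valued functions $m$ and $w$ on $\Omega$, each with first entry $1$. Let $\mathcal S$ be the convex cone of kernels of the form

$$m(x)^TP(y)\,m(x)+w(y)^TQ(x)\,w(y), \tag{3}$$

where $P$ and $Q$ are arbitrary functions with positive semidefinite values. For kernels $k$ and $k'$, write $k\preceq k'$ if $k'-k\in\mathcal S$. Kernels in $\mathcal S$ are nonnegative. Every nonnegative function of $x$ alone, or of $y$ alone, belongs to $\mathcal S$.

The first term of (3) is a sum of squares in $x$ for each $y$, as in the method of Helton and Nie [7]. In the second term the two points exchange roles. Treating both points on the same footing is also the idea behind Scheiderer's tensor evaluation [12].

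A vector-valued kernel is *of the first kind* if it equals $N(y)m(x)$ for a matrix function $N$. It is *of the second kind* if it equals $N(x)w(y)$.

**Lemma 1.2:** Suppose that $a,b$ are of the first kind and the matrix $M$ depends only on $y$, or that $a,b$ are of the second kind and $M$ depends only on $x$. If the operator norm of $M$ is always at most $\mu$, then for every $\eta>0$,

$$\pm\langle a,Mb\rangle\preceq\frac\mu2\left(\eta|a|^2+\eta^{-1}|b|^2\right).$$

*Proof:* The difference is half the value at $(a,b)$ of the quadratic form with matrix

$$\begin{pmatrix}\mu\eta I&\mp M\\ \mp M^T&\mu\eta^{-1}I\end{pmatrix}\succeq0 .$$

Substituting for $a$ and $b$ gives one of the two terms of (3). ∎

The next lemma is the easy direction of the factorization theorem of Yannakakis [13] and Gouveia, Parrilo, and Thomas [14]. For a compact convex set $K$ with $0$ in its interior, let $\gamma_K$ denote its gauge, so that $K=\{x:\gamma_K(x)\le1\}$.

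**Lemma 1.3:** Let $K\subseteq\Omega$ be compact and convex, with $0$ in its interior. For each $y\in\partial K$ let $\nu(y)\neq0$ be an outer normal. Let $\varepsilon\ge0$, and suppose that

$$\langle\nu(y),(1+\varepsilon)y-x\rangle$$

agrees on $\partial K\times\partial K$ with a kernel in $\mathcal S$. Then there is a cone $C$ with

$$\{(t,x):\gamma_K(x)\le t\}\subseteq C\subseteq\{(t,x):\gamma_K(x)\le(1+\varepsilon)t\}$$

that has a semidefinite description whose size is the sum of the lengths of $m$ and $w$.

*Proof:* The kernel (3) equals $\operatorname{tr}(Y(y)X(x))$, where

$$X(x)=m(x)m(x)^T\oplus Q(x),\qquad Y(y)=P(y)\oplus w(y)w(y)^T$$

are positive semidefinite. Let $C$ be the set of $(t,x)$ for which some $X\succeq0$ satisfies

$$\langle\nu(y),(1+\varepsilon)ty-x\rangle=\operatorname{tr}(Y(y)X)\quad\text{for all }y\in\partial K.$$

These equations define a linear subspace, so $C$ has a description of the stated size. It is a convex cone containing $(1,x)$ for every $x\in\partial K$. This gives the first inclusion.

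If $(t,x)\in C$, then the left side of each equation is nonnegative. Take $y=x/\gamma_K(x)$, or any $y\in\partial K$ if $x=0$. Since $\langle\nu(y),y\rangle>0$, we obtain $\gamma_K(x)\le(1+\varepsilon)t$. ∎

### C. Certifying that the gradient of a quartic is Lipschitz

We use a theorem of Banach [15]: if $T$ is the symmetric $d$-linear form with $T(x,\dots,x)=g(x)$, then

$$|T(a_1,\dots,a_d)|\le\|g\|\,|a_1|\cdots|a_d|. \tag{4}$$

Throughout this subsection, $g$ is a quartic form with $\|g\|\le1$, and $T$ is its symmetric four-linear form. We identify linear forms with vectors and bilinear forms with matrices. For $j\ge0$ define

$$A(x)=T(x,x,\cdot,\cdot),\qquad u_j(x)=A(x)^jx,\qquad B_j(x)=T(x,u_j(x),\cdot,\cdot).$$

By (4), all of these have norm at most one on $\Omega$. Note that $u_0(x)=x$ and $u_1(x)=\nabla g(x)/4$.

Fix an integer $J\ge2$ and put

$$w=(1,u_0,u_1,\dots,u_J).$$

We consider two choices of $m$:

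- in the *short* case, $m=w$;
- in the *long* case, $m$ consists of $w$ and all monomials $x_ix_k$ with $i\le k$.

For $0\le j\le J$ write

$$\delta_j=u_j(x)-u_j(y),\qquad E_j=|\delta_j|^2,\qquad h=\delta_0=x-y.$$

Each $\delta_j$ is of both kinds, and $E_j\succeq0$.

**Theorem 1.4:** Let $g$ be any quartic form with $\|g\|\le1$.

(a) In the long case, if $2^J\ge\sqrt n$, then $E_1\preceq64E_0$.

(b) In the short case, $E_1\preceq64E_0+4^{2-J}$.

When $\|g\|=1$, the best pointwise inequality is $E_1\le9E_0$. So part (a) loses a factor of $8/3$ in the Lipschitz constant. A direct estimate loses a factor of order $\sqrt n$, as in Step 3 below. The point of the vectors $u_j$ is that the sequence $E_j$ is nearly log-convex. An excess at $j=1$ therefore grows exponentially with $j$, until it contradicts even the direct estimate.

*Proof:*

*Step 1: an identity.* Let $a,a',b,b'$ be vectors. Symmetry of $T$ gives

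$$A(x)-A(y)=T(x+y,h,\cdot,\cdot). \tag{5}$$

Expanding, and using (5), we get

$$\begin{aligned}
&\langle A(x)a-A(y)a',\,b-b'\rangle-\langle A(x)b-A(y)b',\,a-a'\rangle\\
&\quad=T(x+y,h,a',b)-T(x+y,h,a,b')\\
&\quad=T(x,a,h,b-b')+T(y,a',h,b-b')\\
&\qquad-T(x,b,h,a-a')-T(y,b',h,a-a').
\end{aligned}$$

Substitute $a=u_{j-1}(x)$, $a'=u_{j-1}(y)$, $b=u_j(x)$ and $b'=u_j(y)$. For $1\le j<J$ this gives

$$\begin{aligned}
E_j={}&\langle\delta_{j+1},\delta_{j-1}\rangle+\langle h,B_{j-1}(x)\delta_j\rangle+\langle h,B_{j-1}(y)\delta_j\rangle\\
&-\langle h,B_j(x)\delta_{j-1}\rangle-\langle h,B_j(y)\delta_{j-1}\rangle .
\end{aligned} \tag{6}$$

Each matrix in (6) depends on only one of the two points. Hence Lemma 1.2 applies to all five terms. For all $\alpha,\beta,\eta>0$,

$$\begin{aligned}
E_j\preceq{}&\tfrac12\left(\alpha E_{j+1}+\alpha^{-1}E_{j-1}\right)\\
&+\left(\beta E_0+\beta^{-1}E_j\right)+\left(\eta E_0+\eta^{-1}E_{j-1}\right).
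\end{aligned} \tag{7}$$

*Step 2: growth.* Let $\mathcal V$ be a finite-dimensional space of kernels containing $E_0,\dots,E_J$. Let $L$ be a linear functional on $\mathcal V$ that is nonnegative on $\mathcal S\cap\mathcal V$, and put $s_j=\sqrt{L(E_j)}$. Applying $L$ to (7) and taking the infimum over $\alpha,\beta,\eta$ gives

$$s_j^2\le s_{j+1}s_{j-1}+2s_0(s_j+s_{j-1})\qquad(1\le j<J). \tag{8}$$

We claim that if $s_1\ge8s_0>0$, then

$$s_j\ge2s_{j-1}+6s_0\qquad(1\le j\le J). \tag{9}$$

The case $j=1$ is the hypothesis. Suppose that (9) holds up to some $j<J$. Then $s_{j-1}\ge s_0>0$ and $s_j\ge2s_{j-1}$, so (8) yields

$$\begin{aligned}
s_{j+1}s_{j-1}&\ge s_j(s_j-2s_0)-2s_0s_{j-1}\\
&\ge s_j(2s_{j-1}+4s_0)-2s_0s_{j-1}\\
&\ge s_{j-1}(2s_j+6s_0).
\end{aligned}$$

Dividing by $s_{j-1}$ completes the induction.

*Step 3: a direct estimate in the long case.* By (5), for $0\le j<J$,

$$\delta_{j+1}=A(x)\delta_j+B_j(y)h+T(x,u_j(y),h,\cdot).$$

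The last term equals $M_j(y)(x\otimes h)$. Here $M_j(y)$ is the block row whose $n$ blocks are $T(\mathbf e_i,u_j(y),\cdot,\cdot)$, with $\mathbf e_1,\dots,\mathbf e_n$ the standard basis. Each block has norm at most one, so $M_j(y)$ has norm at most $\sqrt n$.

In the long case, $x\otimes h=x\otimes x-x\otimes y$ is of the first kind. Moreover $|x\otimes h|^2\preceq E_0$, because the difference $(1-|x|^2)|h|^2$ has the form of the second term of (3). Take the inner product of the displayed identity with $\delta_{j+1}$ and apply Lemma 1.2 three times. For all $\alpha,\beta,\eta>0$,

$$\begin{aligned}
2E_{j+1}\preceq{}&\left(\alpha E_{j+1}+\alpha^{-1}E_j\right)+\left(\beta E_{j+1}+\beta^{-1}E_0\right)\\
&+\sqrt n\left(\eta E_{j+1}+\eta^{-1}E_0\right).
\end{aligned}$$

Thus every $L$ as in Step 2 satisfies $s_{j+1}^2\le s_{j+1}(s_j+s_0+\sqrt n\,s_0)$, and so

$$s_{j+1}\le s_j+(1+\sqrt n)\,s_0\qquad(0\le j<J). \tag{10}$$

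*Step 4: proof of (a).* Let $\mathcal V=\operatorname{span}(E_0,\dots,E_J)$, and suppose that $64E_0-E_1\notin\mathcal S$. In finite dimensions, a point outside a convex cone can be weakly separated from it, whether or not the cone is closed. So there is a nonzero $L$ as in Step 2 with $s_1\ge8s_0$.

If $s_0=0$, then (10) gives $s_j=0$ for all $j$, and hence $L=0$. Therefore $s_0>0$, and (9) applies. It gives

$$s_{J-1}\ge2^{J-2}s_1\ge2^{J+1}s_0\ge2\sqrt n\,s_0.$$

On the other hand, (9) and (10) together give

$$2s_{J-1}+6s_0\le s_J\le s_{J-1}+(1+\sqrt n)s_0,$$

so $s_{J-1}<\sqrt n\,s_0$. This is a contradiction.

*Step 5: proof of (b).* For each $j$ we have $E_j\preceq4$, because

$$4-E_j=|u_j(x)+u_j(y)|^2+2(1-|u_j(x)|^2)+2(1-|u_j(y)|^2).$$

Let $\mathcal V=\operatorname{span}(1,E_0,\dots,E_J)$. If (b) fails, there is a nonzero $L$ as in Step 2 with

$$s_1^2\ge64s_0^2+4^{2-J}L(1).$$

Since $0\preceq E_j\preceq4$ and $L\ne0$, we have $L(1)>0$. Normalize so that $L(1)=1$. Then $s_j\le2$ for all $j$, while $s_1\ge2^{2-J}>0$. The case $j=1$ of (8) shows that $s_0>0$. Now (9) gives $s_J>2^{J-1}s_1\ge2$, a contradiction. ∎

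### D. From the certificate to a semidefinite description

For a polynomial $f$, let

$$\Delta_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

This kernel is linear in $f$. It is nonnegative exactly when $f$ is convex on $\Omega$.

**Corollary 1.5:** Let $g$ be a quartic form with $\|g\|\le1$. In the long case, with $2^J\ge\sqrt n$,

$$\pm\Delta_g\preceq18E_0.$$

In the short case,

$$\pm\Delta_g\preceq18E_0+2\cdot4^{-J}.$$

In either case, every cubic form $c$ satisfies $\pm\Delta_c\preceq3\|c\|E_0$.

*Proof:* Apply $T$ to the formal identity

$$x^4-y^4-4y^3(x-y)=2(x^3-y^3)(x-y)+(y^2-x^2)(x-y)^2.$$

The result is

$$\Delta_g=2\langle\delta_1,h\rangle+\langle h,A(y)h\rangle-\langle h,A(x)h\rangle.$$

By Lemma 1.2, $\pm\Delta_g\preceq\tfrac18E_1+8E_0+2E_0$. Theorem 1.4 now gives both quartic bounds.

If $U$ is the symmetric trilinear form of $c$, then $\Delta_c=U(x,h,h)+2U(y,h,h)$. The cubic bound follows from (4) and Lemma 1.2. ∎

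*Proof of Theorem 1.1:* Write $g_4=\|g_4\|g$ with $\|g\|\le1$, and construct $\mathcal S$ from $g$. Put $R=\sqrt{10/9}$ and

$$f(x)=-p(1,Rx)=R^2|x|^2-1-R^3g_3(x)-R^4g_4(x).$$

Since $18R^2=20$ and $3R<20$, the hypothesis gives

$$3R^3\|g_3\|+18R^4\|g_4\|\le R^2.$$

The function $|x|^2$ has $\Delta_{|\cdot|^2}=E_0$. So Corollary 1.5 shows that

$$\Delta_f\succeq0\quad\text{in the long case with }2^J\ge\sqrt n. \tag{11}$$

Because $2R^4\|g_4\|\le1$, it also shows that

$$\Delta_f+4^{-J}\succeq0\quad\text{in the short case}. \tag{12}$$

By (11), $f$ is convex on $\Omega$. We have $f(0)=-1$, and on the unit sphere

$$f\ge R^2-1-R^4/20=4/81>0.$$

Hence $K=\{x\in\Omega:f(x)\le0\}$ is compact and convex, lies in the interior of $\Omega$, and contains $0$ in its own interior. The function $f$ is negative in the interior of $K$ and zero on $\partial K$. For $y\in\partial K$, the vector $\nu(y)=\nabla f(y)$ is an outer normal, and convexity gives

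$$\langle\nu(y),y\rangle\ge f(y)-f(0)=1. \tag{13}$$

We next identify the hyperbolicity cone. For $t>0$ we have $p(t,Rx)=-t^4f(x/t)$. It follows that the largest root of $t\mapsto p(t,Rx)$ is $\gamma_K(x)$. Therefore

$$\Lambda_+(p,e)=\{(t,Rx):\gamma_K(x)\le t\}. \tag{14}$$

For $x,y\in\partial K$ we have $\langle\nu(y),y-x\rangle=\Delta_f(x,y)$. To prove (a), take the long case with $J=2+\lceil\tfrac12\log_2n\rceil$. By (11), (14) and Lemma 1.3 with $\varepsilon=0$, the cone has a description of size

$$\frac{n(n+1)}2+2\bigl(1+(J+1)n\bigr).$$

To prove (b), take the short case with the least $J\ge2$ such that $4^{-J}\le\varepsilon$. On $\partial K\times\partial K$,

$$\langle\nu(y),(1+\varepsilon)y-x\rangle=\bigl(\Delta_f(x,y)+4^{-J}\bigr)+\bigl(\varepsilon\langle\nu(y),y\rangle-4^{-J}\bigr).$$

The first bracket is in $\mathcal S$ by (12). By (13), the second is a nonnegative function of $y\in\partial K$, and its extension by zero is in $\mathcal S$. Lemma 1.3 and (14) give the required cone, with a description of size $2(1+(J+1)n)$. ∎

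### E. Examples

**Example 1.6 (Even quartics):** For a quartic form $g$, let

$$p_g(t,x)=t^4-t^2|x|^2+g(x).$$

Its roots in $t$ satisfy $2t^2=|x|^2\pm\sqrt{|x|^4-4g(x)}$. So $p_g$ is hyperbolic with respect to $(1,0)$ exactly when $0\le g\le1/4$ on the unit sphere. Theorem 1.1 applies whenever $0\le g\le1/20$ there. In every dimension, it covers the first fifth of each segment $\{\theta g:0\le\theta\le1\}$ of admissible forms.

**Example 1.7 (Convex quartic forms):** Let $q=|x|^4+g$, where $g$ is a quartic form with $\|g\|\le1/10$. By (4), $\nabla^2q(x)\succeq(4-\tfrac{12}{10})|x|^2I$, so $q^{1/4}$ is a norm. We claim that the cone $\{(t,x):q(x)^{1/4}\le t\}$ has a semidefinite description of size $O(n^2)$.

The set $K=\{q\le9/10\}$ lies in $\Omega$. Its boundary points satisfy $|y|^4\ge9/11$, and hence $|y|^2\ge9/10$. We have

$$\Delta_{|\cdot|^4}=(|x|^2-|y|^2)^2+2|y|^2E_0,$$

and the first term is in $\mathcal S$ in the long case. Applying Corollary 1.5 to $10g$ gives

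$$\Delta_q\succeq\left(2|y|^2-\tfrac95\right)E_0.$$

The coefficient on the right is nonnegative on $\partial K$. Thus $\Delta_q$ agrees on $\partial K\times\partial K$ with a kernel in $\mathcal S$. Lemma 1.3, with $\nu=\nabla q$ and $\varepsilon=0$, proves the claim.

### F. Relationship with sums of squares

Kummer, Plaumann, and Vinzant [3] approximate a hyperbolicity cone from inside by requiring (1) to be a sum of squares. This can be strengthened by first multiplying (1) by a power of the sum of the squares of the variables. The cones of Theorem 1.1 cannot, in general, be described in either way.

**Proposition 1.8:** For every $n\ge5$ there is a quartic $p$ satisfying the hypotheses of Theorem 1.1 with the following property. For every nonzero $u\in\Lambda_+(p,e)$ and every integer $k\ge0$, the polynomial

$$(t^2+|x|^2)^k\,\phi_{p,e}(t,x)[u]$$

is not a sum of squares.

*Proof:* By Hilbert's theorem [16], there is a nonnegative quartic form $g(x_1,\dots,x_4)$ that is not a sum of squares. Scale it so that $\|g\|\le1/20$, regard it as a form on $\mathbb R^n$, and take $p=p_g$.

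Let $u_0$ be the $t$-coordinate of $u$. By (14), $u_0>0$. At $t=0$ we have $p=g$, $Dp[e]=0$ and $D^2p[e,u]=-2u_0|x|^2$. So the displayed polynomial restricts to

$$2u_0\,|x|^{2k+2}g(x_1,\dots,x_4).$$

If this were a sum of squares, then its leading coefficient as a polynomial in $x_n$ would be one too. That coefficient is $2u_0g$, a contradiction. ∎

For these quartics, every nonzero certificate (1) lies outside the cone of sums of squares. Yet the whole family can be searched by a semidefinite program of size $O(n^2)$.

### G. Discussion

Our descriptions use the bound on $\|g_4\|$ without proving it. The bound enters through the norms of the matrices $A$, $B_j$ and $M_j$, which are placed inside the factors $P(y)$ and $Q(x)$ of (3). Those factors need only be positive semidefinite at each point. This is why the difficulty of certifying a bound on a quartic form does not obstruct a small description.

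Degree four is used in (5). Because $A$ is quadratic, $A(x)-A(y)$ splits into two terms, each linear in $x-y$ with coefficients depending on a single point. For a quintic form there is an additional term whose coefficients depend on both points, and the proof of Theorem 1.4 does not carry over.

We have not optimized the constant $1/20$, but improving it will not make this argument cover all hyperbolic quartics. The proof needs $-p(1,\cdot)$ to be convex on a ball containing the base of the cone, and this can fail in general. We leave open whether all hyperbolic quartics have semidefinite descriptions of polynomial size, either exactly or to a fixed accuracy.
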